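\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Asm}{\textup{\textsf{A}\textsubscript{\textsf{sm}}}}
\newcommand{\Ahc}{\textup{\textsf{A}\textsubscript{\textsf{hc}}}}
\newcommand{\Ahol}{\textup{\textsf{A}\textsubscript{\textsf{H\"ol}}}}
\newcommand{\Aqg}{\textup{\textsf{A}\textsubscript{\textsf{qg}}}}
\newcommand{\rHF}{\textup{\textsf{rHF}}}

\title{Acceleration under Hidden Convexity:\\ Hamiltonian Dynamics and a Sharp Regularity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study when acceleration survives an unknown nonlinear change of variables. Let $f=g\circ\Phi$ be smooth, with $g$ convex and $\Phi$ bi-Lipschitz, and suppose that only $f$ and $\nabla f$ can be queried. If the Jacobian of $\Phi$ is H\"older continuous with any positive exponent, a recursive implementation of restarted Hamiltonian flow attains the rate $N^{-2+o(1)}$. If $\Phi$ is only bi-Lipschitz, with distortion at most a universal constant, the $1/N$ rate of gradient descent is optimal among deterministic first-order methods. The optimal exponent therefore jumps from $1$ to $2$ immediately above Lipschitz regularity. We also show that Lipschitz perturbations of the identity of any fixed size push the exponent strictly below $2$.
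\end{abstract}

\section{Introduction}

Many nonconvex problems become convex after a change of variables. Examples arise in quadratic programming \cite{BT}, in reinforcement learning \cite{ZKBSW}, and in control and revenue management \cite{FHH}. The change of variables is often unknown or expensive to evaluate, so algorithms are run in the original coordinates. Following Fatkhullin, He and Hu \cite{FHH}, we consider the \emph{hidden convex} problem
\[
\min_{x\in\R^d}\ f(x)=g(\Phi(x)),
\]
where $g$ is convex, $\Phi$ is invertible, and $f$ is $L$-smooth. An algorithm sees $f$ and $\nabla f$, and has no access to $g$ or $\Phi$.

Gradient descent is insensitive to such a change of variables. When $\Phi^{-1}$ is Lipschitz, its optimality gap after $N$ steps decays like $1/N$, as it does for convex $f$ \cite{FHH}. A recent guarantee for Gauss--Newton methods under hidden convexity, which uses a stronger oracle, is also of order $1/N$ \cite[\S6.2]{AGN}. For convex $f$, however, the optimal rate is $1/N^2$ \cite{Nes,NY}. Is that rate a property of convexity itself, or of the coordinates in which $f$ is convex?

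The usual tools settle neither direction. Nesterov's analysis adds up tangent planes taken at distant points, and these are no longer lower bounds on $f$. Acceleration is impossible under the Polyak--\L ojasiewicz inequality \cite{YFL}, but hidden convexity is a much stronger assumption, since it constrains every pair of points. For instance, the standard hard nonconvex function \cite{CDHS} drops by order $N$ over a distance of order $\sqrt N$, starting from a point with bounded gradient. By Lemma~\ref{lem:two} below, making it convex would require distortion of order at least $\sqrt N$.

Our starting point is the work of Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono \cite{WSF}. They derive accelerated rates for convex functions from restarted Hamiltonian flow, and ask whether the approach extends to nonconvex classes. Their proof tracks only the energy and the quantity $\ip{x-\xs}{y}$, where $y$ is the velocity. It also applies to the implicit integrator at any step size. These features let us use the scheme as the inner solver for its own implicit steps.

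\subsection{Our contributions}

We determine the optimal exponent at every H\"older regularity of $\Phi$ from Lipschitz upward. The table gives the best worst-case gap after $N$ queries, in units of $LR^2$, where $R$ bounds the radius of the initial sublevel set.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Change of variables $\Phi$ & Optimal rate & Source\\ \hline
identity & $\Theta(N^{-2})$ & \cite{Nes,NY}\\
bi-Lipschitz and $C^{1,\beta}$, any $\beta\in(0,1]$ & $N^{-2+o(1)}$ & Theorem~\ref{thm:upper}\\
bi-Lipschitz, distortion a large enough constant & $\Theta(N^{-1})$ & Theorem~\ref{thm:lower}
\end{tabular}
\end{center}

The upper bound is attained by the algorithm ``recursive Hamiltonian Flow'' (\rHF) of Section~\ref{sec:upper}. The error in a tangent plane of $f$ is proportional to the norm of the gradient that defines it. The recursion ensures that a plane is used over a long distance only if its gradient is correspondingly small.

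Our main result is the lower bound of Section~\ref{sec:lower}, which has two ingredients. First, a bi-Lipschitz map can conceal the informative part of a gradient whenever the remaining part carries a fixed fraction of its norm (Lemma~\ref{lem:hide}). Second, we build a multiscale function on which every attempt to jump ahead creates such a remaining part (Lemma~\ref{lem:lock}). Applied to a quadratic, the first ingredient also shows that the exponent is at most $2-\frac2\pi\arcsin\delta$ when $\Phi-\mathrm{id}$ is allowed to be any $\delta$-Lipschitz map (Theorem~\ref{thm:small}). To our knowledge, these are the first bounds that separate the rates of smooth hidden convex and smooth convex optimization. Appendix~\ref{app:related} discusses related work and the sources of our techniques.

\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathbb B(x,r)$ for a closed ball, and $D\Phi$ for a Jacobian. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. No constant depends on the dimension.

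\paragraph{Assumptions.} Algorithms start at the origin. We always assume that $f$ has a minimizer $\xs$, with value $f^\star$, and that $\{f\le f(0)\}\subseteq\mathbb B(\xs,R)$.
\begin{description}
\item[\Asm] (\textbf{$L$-smoothness}) $\nabla f$ is $L$-Lipschitz.
\item[\Ahc] (\textbf{Hidden convexity with distortion $K$}) $f=g\circ\Phi$, where $g$ is convex and $\Phi$ is a bijection of $\R^d$ with $\|x-z\|\le\|\Phi(x)-\Phi(z)\|\le K\|x-z\|$.
\item[\Ahol] (\textbf{H\"older Jacobian}) $\Phi$ is $C^1$ and $\|D\Phi(x)-D\Phi(z)\|\le B(\|x-z\|/R)^\beta$, where $B>0$ and $0<\beta\le1$.
\item[\Aqg] (\textbf{$\alpha$-quadratic growth}) $f(x)-f^\star\ge\frac\alpha2\|x-\xs\|^2$ whenever $f(x)\le f(0)$.
\end{description}
Every bi-Lipschitz bijection can be normalized as in \Ahc{} by rescaling the argument of $g$.

\paragraph{Oracle model.} A deterministic first-order method sets $x_0=0$ and chooses $x_{n+1}$ as an arbitrary function of the values and gradients of $f$ at $x_0,\dots,x_n$. It may know the constants in the assumptions. The \emph{minimax rate} of a class is the infimum over methods of the supremum of $(f(x_N)-f^\star)/(LR^2)$ over all functions in the class, in all dimensions.

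\begin{lemma}\label{lem:two}
Under \Asm{} and \Ahc, for all $x,z$,
\begin{equation}\label{eq:slope}
f(x)-f(z)\le K\|\nabla f(x)\|\,\|x-z\|.
\end{equation}
If \Ahol{} also holds and $\|x-z\|\le r$, then with $\delta=B(r/R)^\beta$,
\begin{equation}\label{eq:tilt}
f(z)\ge f(x)+\ip{\nabla f(x)}{z-x}-\delta\|\nabla f(x)\|\,\|z-x\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $x_t=\Phi^{-1}((1-t)\Phi(x)+t\Phi(z))$. Then $f(x_t)-f(x)\le t(f(z)-f(x))$ and $\|x_t-x\|\le tK\|z-x\|$. Letting $t\downarrow0$ gives \eqref{eq:slope}. Under \Ahol, the initial velocity of this curve is $D\Phi(x)^{-1}(\Phi(z)-\Phi(x))$. Since $\|D\Phi(x)^{-1}\|\le1$, it lies within $\delta\|z-x\|$ of $z-x$, which gives \eqref{eq:tilt}.
\end{proof}

Gradient descent with step size $1/L$ decreases $f$ by at least $\|\nabla f\|^2/(2L)$ per step. By \eqref{eq:slope}, the reciprocal of its gap grows by at least $1/(2K^2LR^2)$ per step, so
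\begin{equation}\label{eq:gd}
f(x_N)-f^\star\le 2K^2LR^2/N.
\end{equation}

\subsection{Hamiltonian Dynamics}

The Hamiltonian flow of a potential $F$ is $\dot X_t=Y_t$, $\dot Y_t=-\nabla F(X_t)$. It conserves the energy $H(x,y)=F(x)+\frac12\|y\|^2$. We discretize it with the implicit integrator, allowing a residual $e_n$:
\begin{equation}\label{eq:imp}
x_{n+1}=x_n+\eta y_{n+1}+\eta^2e_n,\qquad y_{n+1}=y_n-\eta\nabla F(x_{n+1}).
\end{equation}
The residual equals $\nabla F_n(x_{n+1})$, where
\begin{equation}\label{eq:sub}
F_n(x)=F(x)+\frac1{2\eta^2}\|x-x_n-\eta y_n\|^2 .
\end{equation}
Thus one step amounts to finding an approximate critical point of $F_n$.

\section{Hamiltonian Flow for minimizing hidden convex $f$}\label{sec:upper}

\subsection{Properties of the inexact implicit integrator}

We first adapt the key estimate of \cite{WSF} to inexact steps and to potentials that satisfy only
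\begin{equation}\label{eq:almost}
F(z)\ge F(x)+\ip{\nabla F(x)}{z-x}+\tfrac14\|z-x\|^2-\nu .
\end{equation}

\begin{lemma}\label{lem:epoch}
Let $M\ge1$ be an integer, $\eta=1/M$ and $\nu=1/(32M^2)$. Let $(x_n,y_n)$ follow \eqref{eq:imp} from $y_0=0$, with $\|e_n\|\le\frac14$ and $\|\nabla F(x_{n+1})\|\ge1$ at every step. Let $\bar x$ be a critical point of $F$ with $F(\bar x)\le F(x_n)$ for all $n$. Suppose that \eqref{eq:almost} holds whenever $x$ and $z$ are among $\bar x$ and the iterates.
\begin{enumerate}
\item[(a)] Every step decreases $H$ by at least $1/(8M^2)$.
\item[(b)] After $3M$ steps, $\min_nF(x_n)-F(\bar x)\le\frac9{10}\,(F(x_0)-F(\bar x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v=\nabla F(x_{n+1})$. By \eqref{eq:almost} and \eqref{eq:imp}, the change in $H$ is at most
\[
\ip{v}{x_{n+1}-x_n}+\nu-\eta\ip{v}{y_n}+\tfrac{\eta^2}2\|v\|^2
=-\tfrac{\eta^2}2\|v\|^2+\eta^2\ip{v}{e_n}+\nu\le-\tfrac{\eta^2}4\|v\|^2+\nu .
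\]
This proves (a).

Put $\Delta=F(x_0)-F(\bar x)$ and $\omega=F(x_0)-\min_nF(x_n)$. Part (a) gives $\Delta\ge4\nu$ and $\|y_n\|^2\le2\omega$. Since $\eta\|e_n\|\le\frac14\|y_{n+1}-y_n\|$, we get $\|x_{n+1}-x_n\|\le\frac32\eta\sqrt{2\omega}$. Hence $h_n=\ip{x_n-\bar x}{y_n}$ satisfies
\[
h_{n+1}-h_n=\ip{x_{n+1}-x_n}{y_n}-\eta\ip{v}{x_{n+1}-\bar x}\le3\eta\omega-\eta(\Delta-\omega-\nu).
\]
Summing gives $h_{3M}\le-3(\frac34\Delta-4\omega)$. On the other hand, \eqref{eq:almost} at $x=\bar x$ gives $\|x_{3M}-\bar x\|^2\le4(\Delta+\nu)\le5\Delta$, so $|h_{3M}|\le\sqrt{10\omega\Delta}$. If $\omega\le\Delta/10$, these two bounds give $1.05\Delta\le\Delta$, a contradiction.
\end{proof}

\subsection{Provable minimization when the Jacobian is H\"older continuous}

Lemma~\ref{lem:epoch} turns a solver for the subproblems \eqref{eq:sub} into a solver for $F$. Each subproblem is again $f$ plus a quadratic, with at least $M^2$ times the curvature, so we can recurse. One call of the resulting algorithm halves a bound on the gradient norm.

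\begin{framed}
\noindent\textbf{Algorithm 1: Recursive Hamiltonian Flow, $\rHF(F,u,\gamma)$}

\smallskip\noindent\textbf{Input:} $F=f+Q$, where $Q$ is a known quadratic with Hessian $\lambda I$; a target $\gamma>0$; a point $u$ with $\|\nabla F(u)\|\le2\gamma$. The integer $M$ is a global parameter.
\begin{enumerate}
\item If $\lambda\ge2L$, \textbf{return} $u-\nabla F(u)/\lambda$. Otherwise set $\eta=1/(M\sqrt\lambda)$ and $x_0=u$.
\item Set $y_0=0$. For $n=0,\dots,3M-1$:
\begin{enumerate}
\item Set $x=x_n$. For $i=\lceil\log_2(24M)\rceil,\dots,1,0$, replace $x$ by $\rHF(F_n,x,2^i\gamma/4)$, where $F_n$ is given by \eqref{eq:sub}.
\item If $\|\nabla F(x)\|\le\gamma$, \textbf{return} $x$. Otherwise set $x_{n+1}=x$ and $y_{n+1}=y_n-\eta\nabla F(x)$.
\end{enumerate}
\item Replace $x_0$ by the iterate $x_n$ with the least value of $F$, and go to step 2.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:rec}
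Let $M\ge300$ and $D\ge1$ be integers. Suppose that $f$ satisfies \Asm, and that \eqref{eq:tilt} holds with $\delta=8^{-D}M^{-4}$ for all $x,z$ in a closed ball $\Omega$. Suppose also that
\[
\lambda M^{2D}\ge2L,\qquad\|\nabla F(u)\|\le2\gamma,\qquad\|\nabla f(u)\|\le M^2\gamma,\qquad\mathbb B(u,10\gamma/\lambda)\subseteq\Omega .
\]
Then $\rHF(F,u,\gamma)$ returns a point $x\in\mathbb B(u,10\gamma/\lambda)$ with $\|\nabla F(x)\|\le\gamma$, after at most $(CM\log^2M)^D$ queries.
\end{lemma}

The proof is in Appendix~\ref{app:rec}. The important feature is that the target shrinks by only a constant factor per level, while the curvature grows by $M^2$. We can therefore take $1/\delta$ subpolynomial in $L/\lambda$. Under \Ahol, this requires shrinking $\Omega$ by only a subpolynomial factor, whatever the value of $\beta$. A proximal point loop over such balls gives the following result, proved in Appendix~\ref{app:upper}.

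\begin{theorem}\label{thm:upper}
Assume \Asm, \Ahc{} and \Ahol, and let $\kappa=LR^2/\varepsilon\ge16$. A deterministic first-order method finds a point with $f(x)-f^\star\le\varepsilon$ using at most
\[
\sqrt\kappa\,\exp\!\big(C'\sqrt{\log\kappa}\,\log\log\kappa\big)=\kappa^{1/2+o(1)}
\]
queries, where $C'$ depends only on $K$, $B$ and $\beta$.
\end{theorem}

\section{From H\"older Jacobians to bi-Lipschitz maps: lower bounds}\label{sec:lower}

\subsection{Properties of bi-Lipschitz changes of variables}

Fix subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_N\subseteq\R^d$, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

\begin{definition}
A function $G$ is a \emph{$\delta$-chain} for these subspaces if
\[
\|(I-\Pi_{k+1})\nabla G(x)\|\le\delta\|\nabla G(x)\|\qquad\text{for all }0\le k<N\text{ and }x\in V_k .
\]
\end{definition}

A $0$-chain reveals one subspace per query, and is the classical source of lower bounds \cite{NY,CDHS}. A $\delta$-chain may reveal much more. The next lemma removes this leak by a change of variables.

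\begin{lemma}\label{lem:hide}
Let $0\le\delta<\delta'<1$. Let $G\in C^2$ be a $1$-smooth $\delta$-chain with a unique critical point $\xs$. There is a bijection $\Phi$ of $\R^d$, fixing $\xs$, such that $\Phi-\mathrm{id}$ is $\delta'$-Lipschitz and $f=G\circ\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $f$ is a $0$-chain, $f(0)=G(0)$, and $\inf_{V_N}f\ge\inf_{V_N}G$.
\item[(b)] $f$ is $L'$-smooth, where $L'$ depends only on $\delta'-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
We flatten $G$ in the unrevealed directions, within a distance of $V_k$ proportional to $\|\nabla G\|$. This width keeps the Hessian bounded. The flattened function $f$ has almost the same values as $G$, and its gradient has relative error slightly above $\delta$. We then define $\Phi(x)$ by moving along $\nabla G(x)$ until $G$ takes the value $f(x)$. Appendix~\ref{app:hide} gives the full proof.
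\end{proof}

\subsection{Optimality of gradient descent}

It remains to find a hidden convex $\delta$-chain on which progress is slow. Start with a valley along a scalar coordinate $z_0$. Suppose that staying on the valley floor requires one new coordinate, which we call a \emph{key}, for each unit advance of $z_0$. This alone does not give a $\delta$-chain with a uniform $\delta$. After a long jump in $z_0$, either the missing keys cost too little to prevent progress, or they dominate the gradient.

We therefore add coarser copies of the valley. Level $i$ needs a key for every $8^i$ units of advance, exerts forces of order $4^i$, and is tied to level $i-1$ by a spring. A long jump leaves several levels short of keys. At the highest of them, or the one just below, the forces cannot balance. The imbalance lies in coordinates that are already known, and it is large enough to conceal all the missing keys.

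\begin{lemma}\label{lem:lock}
There is a universal $\delta_0<1$ with the following property. For every $N\ge1$ there is a $C$-smooth $\delta_0$-chain $G=g\circ\Phi_0$ of class $C^2$, in dimension $O(N\log(N+1))$, where $g$ is strictly convex and $\Phi_0$ is a diffeomorphism such that $\Phi_0$ and $\Phi_0^{-1}$ are $C$-Lipschitz. With $Z=2N+6$, it satisfies
\[
\min G=G(\xs)=0,\qquad G(0)<Z,\qquad\min_{V_N}G\ge Z/2,
\]
and $\|x-\xs\|^2\le CZ\,G(x)$ whenever $G(x)\le Z$.
\end{lemma}

We prove this lemma in Appendix~\ref{app:lock}. Together with Lemma~\ref{lem:hide}, it gives our main theorem.

\begin{theorem}\label{thm:lower}
There are universal constants $K_0$ and $c>0$ such that the following holds. For all $L,R>0$, every $N\ge1$ and every deterministic first-order method, some function $f$ in dimension $O(N\log(N+1))$ satisfies \Asm{} and \Ahc{} with $K=K_0$, and
\[
\min_{n\le N}f(x_n)-f^\star\ \ge\ c\,\frac{LR^2}{N}.
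\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
For each fixed $K\ge K_0$, the minimax rate under \Asm{} and \Ahc{} is $\Theta(1/N)$. If \Ahol{} is added, with any fixed $B$ and $\beta$, the minimax rate is $N^{-2+o(1)}$.
\end{corollary}

\begin{corollary}\label{cor:qg}
Fix $K\ge K_0$ and assume \Asm, \Ahc{} and \Aqg, with $\Delta=f(0)-f^\star$ known and $R=\sqrt{2\Delta/\alpha}$. As $L/\alpha\to\infty$, halving the gap takes $\Theta(L/\alpha)$ queries in the worst case. Under \Ahol, $(L/\alpha)^{1/2+o(1)}$ queries suffice.
\end{corollary}

\subsection{Small perturbations of the identity}

We have not optimized $K_0$. Some loss in the exponent occurs for every $K>1$, even when $g$ is quadratic.

\begin{lemma}\label{lem:quad}
Let $1<p\le2$ and $\theta=\pi(1-p/2)$. For every $N\ge1$ there is a quadratic $(\sin\theta)$-chain $G$ with
\[
\tfrac1{22}(N+1)^{-p}I\preceq\nabla^2G\preceq4I,\qquad\min G=0,\qquad G(0)=\tfrac12,\qquad\min_{V_N}G\ge\tfrac1{18}.
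\]
\end{lemma}

\begin{theorem}\label{thm:small}
Let $0<\delta<1$ and $p>2-\frac2\pi\arcsin\delta$. Consider the $L$-smooth functions $g\circ\Phi$ for which $g$ is a convex quadratic and $\Phi-\mathrm{id}$ is $\delta$-Lipschitz. Their minimax rate is at least $c'N^{-p}$, where $c'>0$ depends only on $\delta$ and $p$.
\end{theorem}

These maps have distortion at most $(1+\delta)/(1-\delta)$. So under \Ahc, no rate exponent exceeds $1+\frac4\pi\arctan(K^{-1/2})$. Lemma~\ref{lem:quad} is proved in Appendix~\ref{app:quad}. The theorems and corollaries of this section are proved in Appendix~\ref{app:final}.

\section{Conclusion}

The rate of gradient descent is preserved by every bi-Lipschitz change of variables. The accelerated exponent is preserved by changes with a H\"older Jacobian, and can be lost entirely without one. For hidden convex functions, this answers the question in \cite{WSF} of whether Hamiltonian methods extend beyond convexity, and shows where every deterministic first-order method must stop accelerating.

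Several questions remain. We do not know the exponent when $D\Phi$ is merely continuous, or its exact value for $1<K<K_0$. We also do not know whether the subpolynomial factor in Theorem~\ref{thm:upper} is needed for small $\beta$. Finally, our lower bounds concern deterministic methods in a dimension that grows with $N$, and we have not treated randomized methods.

\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Hidden convexity.} The model in \cite{FHH} allows constraints and asks only that $\Phi^{-1}$ be Lipschitz. Our lower bounds hold even when $\Phi$ is Lipschitz as well. Online learning with hidden convex losses is studied in \cite{BKP}, under geometric conditions on the reparametrization.

\paragraph{Acceleration beyond convexity.} Accelerated rates are known for quasar-convex functions \cite{HSS}, under aiming conditions \cite{GW,Her}, and locally under the Polyak--\L ojasiewicz inequality \cite{FY}. The global results require the negative gradient to correlate with a straight segment toward a minimizer, which hidden convexity does not guarantee. Negative curvature obstructs acceleration on Riemannian manifolds \cite{CB}. The obstruction here is of a different kind, since the metric pulled back by $\Phi$ is flat but unknown to the algorithm.

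\paragraph{Sources of the techniques.} Restarted Hamiltonian flow is studied in \cite{TPL,FW,WSF}, and Lemma~\ref{lem:epoch} is an inexact version of the argument in \cite{WSF}. Accelerating inexact proximal steps goes back to \cite{MS,LMH}, and accumulating quadratic regularizers appear in \cite{AZ}. Lemma~\ref{lem:resist} is the standard resisting oracle \cite{NY,CDHS}. The cutoffs based on tail norms in Lemma~\ref{lem:hide} resemble the smoothed indicators of \cite{ACD}. Lemma~\ref{lem:quad} combines Nemirovski's polynomial method \cite{Nem} with Szeg\H{o}'s argument for Markov inequalities at a corner \cite{Sze}. Complex spectra are used to prove lower bounds for games in \cite{ASM}.

\section{Extended discussion of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

We use downward induction on $j\in\{0,\dots,D\}$. The statement at level $j$ is that of the lemma, with the first and third conditions replaced by
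\[
\lambda M^{2(D-j)}\ge2L,\qquad\|\nabla f(u)\|\le b\gamma,\quad\text{where }b=8^jM^2,
\]
and with query bound $(CM\log^2M)^{D-j}$.

If $\lambda\ge2L$, the output $x$ satisfies $\|x-u\|\le2\gamma/\lambda$ and $\nabla F(x)=\nabla f(x)-\nabla f(u)$. Hence $\|\nabla F(x)\|\le\gamma$. This covers $j=D$. Otherwise, rescale the variable and the function so that $\lambda=\gamma=1$ and $\eta=1/M$. This preserves both the algorithm and \eqref{eq:tilt}.

\paragraph{The potential.} Let $x,z\in\Omega$ with $\|\nabla f(x)\|\le2b$. The error term in \eqref{eq:tilt} is at most $\frac14\|z-x\|^2+(2\delta b)^2$, and $(2\delta b)^2\le4M^{-4}\le\nu:=1/(32M^2)$. Adding $Q$ shows that \eqref{eq:almost} holds for this pair. In particular,
\[
F(z)\ge F(u)-2\|z-u\|+\tfrac14\|z-u\|^2-\nu\qquad(z\in\Omega).
\]
Thus $F\ge F(u)-5$ on $\Omega$, and every $z\in\Omega$ with $F(z)\le F(u)$ lies in $\mathbb B(u,9)$. A minimizer $\bar x$ of $F$ on $\Omega$ is therefore interior, so it is a critical point. On $\mathbb B(u,10)$ we have $\|\nabla Q\|\le b+12$. Hence $\|\nabla f(\bar x)\|=\|\nabla Q(\bar x)\|\le2b$.

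\paragraph{The iterates.} We claim that, until the call returns, all iterates satisfy
\begin{equation}\label{eq:inv}
x_n\in\Omega,\qquad H(x_n,y_n)\le F(u),\qquad\|\nabla F(x_n)\|\le8M,\qquad\|\nabla f(x_n)\|\le2b .
\end{equation}
This holds initially and is preserved by restarts. Suppose that it holds at step $n$. Then $\|x_n-u\|\le9$ and $\|y_n\|\le4$, so $\|\nabla F_n(x_n)\|\le12M$.

The inner targets start in $[6M,12M)$ and are halved down to $\frac14$, so their sum is less than $24M$. The quadratic part of $F_n$ has curvature $1+M^2$. We apply the level $j+1$ statement to the inner calls in turn. The first starts with gradient norm at most twice its target, and each supplies this condition to the next. Their balls all lie in $\mathbb B(x_n,240/M)\subseteq\mathbb B(u,10)$. At the input or output $x$ of any of them,
\[
\|\nabla f(x)\|\le\|\nabla F_n(x)\|+\|\nabla Q(x)\|+M^2\|x-x_n-\eta y_n\|\le24M+(b+12)+244M\le2b .
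\]
Every target is at least $\frac14$, so $2b$ is at most $8^{j+1}M^2$ times the target. All conditions at level $j+1$ therefore hold.

The last inner call gives $x\in\mathbb B(u,10)$ with $\|\nabla F_n(x)\|\le\frac14$ and $\|\nabla f(x)\|\le2b$. If $\|\nabla F(x)\|\le1$, the algorithm returns a point with the required properties. Otherwise Lemma~\ref{lem:epoch}(a) gives $H(x_{n+1},y_{n+1})\le F(u)$. Then $\|y_{n+1}\|\le4$ and $\|\nabla F(x_{n+1})\|=M\|y_{n+1}-y_n\|\le8M$. This proves \eqref{eq:inv}.

\paragraph{The number of queries.} By Lemma~\ref{lem:epoch}(b), after $k$ restarts we have $F(x_0)-F(\bar x)\le5(9/10)^k$. Once this is below $1/(8M^2)$, part (a) forces the next step to return. So there are $O(\log M)$ restarts. Each has $3M$ steps, and each step makes $O(\log M)$ inner calls and one further query. This completes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

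Set
\[
D=\lceil\sqrt{\log\kappa}\,\rceil,\quad M=\max\{300,\lceil(K\kappa)^{1/(2D)}\rceil\},\quad\delta=8^{-D}M^{-4},\quad r=R\min\{1,(\delta/B)^{1/\beta}\}.
\]
By Lemma~\ref{lem:two}, inequality \eqref{eq:tilt} holds on every ball of radius $r/2$.

Start from $u_0=0$. Given $u_k$, put
\[
s_k=\|\nabla f(u_k)\|,\qquad\lambda=20s_k/r,\qquad F=f+\tfrac\lambda2\|\cdot-u_k\|^2,\qquad\Omega=\mathbb B(u_k,r/2).
\]
Call \rHF{} on $F$ with the targets $\gamma=s_k/2,s_k/4,\dots$, starting from $u_k$ and passing each output to the next call. Let $u_{k+1}$ be the first output $x$ with $\|\nabla f(x)\|\ge4\gamma$. Stop altogether if $u_0$ or any output has $\|\nabla f\|\le\varepsilon/(2KR)$. When it stops or its budget is spent, the method reports the best of these points.

\paragraph{The calls are valid.} Before stopping, $2L/\lambda\le K\kappa\le M^{2D}$. The input of a call with target $\gamma$ has $\|\nabla f\|\le8\gamma$. The radii $10\gamma/\lambda$ sum to at most $r/2$. Hence Lemma~\ref{lem:rec} applies to every call.

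\paragraph{Progress.} We have $\lambda(u_k-u_{k+1})=\nabla f(u_{k+1})-\nabla F(u_{k+1})$ and $\|\nabla F(u_{k+1})\|\le s_{k+1}/4$. By \eqref{eq:tilt},
\begin{equation}\label{eq:progress}
f(u_k)-f(u_{k+1})\ge\Big(\frac34-\frac{5\delta}4\Big)\frac{s_{k+1}^2}\lambda\ge\frac{r\,s_{k+1}^2}{40\,s_k}.
\end{equation}
Thus all $u_k$ lie in the initial sublevel set, and $s_k\le LR$. All outputs lie in $\mathbb B(\xs,2R)$, so by \eqref{eq:slope} the stopping test certifies a gap of at most $\varepsilon$. An outer step continues only while $4\gamma>\varepsilon/(2KR)$, so it makes $O(\log(K\kappa))$ calls. Also $s_{k+1}\le s_k/2+\lambda r/2\le11s_k$.

Call an outer step \emph{good} if $s_{k+1}\ge s_k/2$. By \eqref{eq:progress} and \eqref{eq:slope}, a good step divides the gap by at least $1+r/(80KR)$. The initial gap is at most $LR^2/2$. Hence at most $S=C(KR/r)\log\kappa$ good steps occur before the gap reaches $\varepsilon$. Each other step halves $s_k$, while a good step multiplies it by at most $11$. So there are at most $4S+\log_2(2K\kappa)+1$ other steps.

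The total number of queries is at most $C(KR/r)\log^2(K\kappa)\,(CM\log^2M)^D$. Here $M^D\le300^D\sqrt{K\kappa}$. Both $\log M$ and $\log(R/r)$ are $O(\sqrt{\log\kappa})$, with constants depending only on $K,B,\beta$. This gives the stated bound.\qed

\section{Extended discussion of Section~\ref{sec:lower}}

Put $V_{N+1}=\R^d$, and let $E_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, for $1\le j\le N+1$.

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Fix a small $\epsilon>0$. Constants in $O(\cdot)$ are universal, and $C_\epsilon$ depends only on $\epsilon$. In this proof, $x_j$ denotes the component of $x$ in $E_j$.

\paragraph{Step 1: a regular substitute for $\|\nabla G\|$.} Define $\rho\ge0$ by
\[
\rho(x)^2=G(x)-\min_z\{G(z)+\|z-x\|^2\}.
\]
Since $G$ is $1$-smooth, $\frac16\|\nabla G\|^2\le\rho^2\le\frac12\|\nabla G\|^2$. The minimum is a $C^2$ function of $x$ with Hessian $2A(2I+A)^{-1}$, where $A$ is the Hessian of $G$ at the minimizer. Hence $\rho^2$ is nonnegative and $3$-smooth, so $\|\nabla(\rho^2)\|^2\le6\rho^2$. It follows that $\rho$ is $2$-Lipschitz, and that $\|\nabla^2\rho\|\le3/\rho$ away from $\xs$.

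\paragraph{Step 2: truncating small tails.} Let $t_*=e^{-2/\epsilon^2}$. Choose a smooth nondecreasing function $\chi$ that equals $0$ on $[0,t_*]$, equals $1$ on $[1,\infty)$, and satisfies $t\chi'(t)\le\epsilon^2$. A smooth step in the variable $\log t$ has these properties. For $\tau>0$, define $T(x,\tau)$ by its components
\[
T_1=x_1,\qquad T_j=\chi(t_j)\,x_j\quad(j\ge2),\qquad\text{where }t_j=\tau^{-2}\sum_{i\ge j-1}\|x_i\|^2 .
\]
Put $T(x,0)=x$. Only components with $t_j<1$ are changed, and together they have norm at most $\tau$. Thus $\|T-x\|\le\tau$.

Let $W$ be the block diagonal matrix that equals $1$ on $E_1$ and $\chi(t_j)$ on $E_j$ for $j\ge2$. Differentiate in a direction $(v,\sigma)$ with $\|v\|+|\sigma|\le1$. When $t_j\le1$ we have $|\mathrm dt_j|\le2\sqrt{t_j}/\tau$ and $|\mathrm d^2t_j|\le C/\tau^2$. Also $\|x_j\|^2/\tau^2=t_{j+1}-t_{j+2}$, and the $t_j$ are nonincreasing in $j$. Therefore
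\begin{equation}\label{eq:dT}
\|\mathrm dT-Wv\|^2\le4\epsilon^4\sum_{j:\,t_*\le t_j\le1}\frac{t_{j+1}-t_{j+2}}{t_j}\le4\epsilon^4\int_0^1\frac{\mathrm dt}{\max(t,t_*)}\le12\epsilon^2 .
\end{equation}
Similarly, $\mathrm d^2T_j=2v_j\chi'\,\mathrm dt_j+x_j(\chi''(\mathrm dt_j)^2+\chi'\,\mathrm d^2t_j)$, which vanishes unless $t_j<1$. Summing squares gives $\|D^2T\|\le C_\epsilon/\tau$.

\paragraph{Step 3: choosing the width.} The width must not depend on the concealed coordinates, so we define it through the truncated point. By \eqref{eq:dT}, the map $\tau\mapsto\epsilon\rho(T(x,\tau))$ is an $O(\epsilon^2)$-contraction of $[0,\infty)$. Let $\tau(x)$ be its fixed point, and put
\[
S(x)=T(x,\tau(x)),\qquad f=G\circ S .
\]
Since $|\tau-\epsilon\rho(x)|\le2\epsilon\tau$, we have $\frac12\epsilon\rho(x)\le\tau(x)\le2\epsilon\rho(x)$. In particular $S(\xs)=\xs$.

Away from $\xs$, the implicit function theorem shows that $\tau$ is $C^2$. Differentiating the fixed point equation once and twice, and using Steps 1 and 2, gives $\|\nabla\tau\|=O(\epsilon)$ and $\|\nabla^2\tau\|\le C_\epsilon/\tau$. Hence
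\[
DS=W+O(\epsilon),\qquad\|D^2S\|\le C_\epsilon/\tau .
\]
Since $\|\nabla G(S(x))\|\le\sqrt6\,\rho(S(x))=\sqrt6\,\tau/\epsilon$, the chain rule gives $\|\nabla^2f\|\le C_\epsilon$ away from $\xs$. Moreover,
\begin{equation}\label{eq:close}
|f-G|\le O(\epsilon)\|\nabla G\|^2,\qquad\|\nabla f-W\nabla G\|\le O(\epsilon)\|\nabla G\| .
\end{equation}
These bounds show that $f$ is also $C^1$ at $\xs$, with zero gradient there. So $f$ is $C_\epsilon$-smooth on $\R^d$.

\paragraph{Step 4: $f$ is a $0$-chain.} Let $x\in V_k\setminus\{\xs\}$ and $v\perp V_{k+1}$. Differentiate $T$ in the direction $v$ with $\tau$ fixed. Every $\mathrm dt_j$ vanishes. For $j\le k+1$ we have $v_j=0$, and for $j\ge k+2$ we have $\chi(t_j)=\chi(0)=0$. Hence $\mathrm dT=0$. The fixed point equation then gives $\ip{\nabla\tau}{v}=0$, so $DS(x)v=0$. Thus $\nabla f(x)\in V_{k+1}$. Since $S(0)=0$ and $S(V_N)\subseteq V_N$, property (a) follows.

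\paragraph{Step 5: comparing gradients.} We claim that
\begin{equation}\label{eq:rel}
\|\nabla f(x)-\nabla G(x)\|\le(\delta+O(\epsilon))\|\nabla G(x)\|\qquad(x\ne\xs).
\end{equation}
If $t_j\ge1$ for all $2\le j\le N+1$, then $W=I$ and \eqref{eq:close} suffices. Otherwise let $k+2$ be the first index with $t_{k+2}<1$. Then $k<N$, $\|x-\Pi_kx\|<\tau$, and $W$ is the identity on $V_{k+1}$. The chain property at $\Pi_kx$ and the smoothness of $G$ give
\[
\|(I-W)\nabla G(x)\|\le\|(I-\Pi_{k+1})\nabla G(x)\|\le\delta\|\nabla G(x)\|+2\tau .
\]
Together with \eqref{eq:close}, this proves \eqref{eq:rel}.

\paragraph{Step 6: the change of variables.} For $x\ne\xs$, the function $t\mapsto G(x+t\nabla G(x))$ has derivative at least $\frac12\|\nabla G(x)\|^2$ on $[-\frac12,\frac12]$. By \eqref{eq:close}, it takes the value $f(x)$ at a unique $t(x)$ in this interval, and $t(x)=O(\epsilon)$. The function $t$ is $C^1$ by the implicit function theorem. Put $\Phi(x)=x+t(x)\nabla G(x)$ and $\Phi(\xs)=\xs$. Then $\Phi$ is continuous and $f=G\circ\Phi$. Differentiating this identity gives
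\[
\nabla f(x)=(I+t\nabla^2G(x))\nabla G(\Phi(x))+\ip{\nabla G(x)}{\nabla G(\Phi(x))}\,\nabla t(x).
\]
We have $\|\nabla G(\Phi(x))-\nabla G(x)\|\le O(\epsilon)\|\nabla G(x)\|$. So \eqref{eq:rel} implies $\|\nabla G\|\,\|\nabla t\|\le\delta+O(\epsilon)$. Therefore
\[
\|D\Phi-I\|=\|t\nabla^2G+\nabla G\,\nabla t^{\top}\|\le\delta+O(\epsilon).
\]
Choose $\epsilon$ so that the right side is at most $\delta'$. Then $\Phi-\mathrm{id}$ is $\delta'$-Lipschitz, and $\Phi$ is a bijection by the contraction principle.\qed

\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

\paragraph{The construction.} We fix three smooth functions.
\begin{itemize}
\item $h(v)=\sqrt{1+\|v\|^2}-1$, on any Euclidean space. It is strictly convex and $1$-smooth, and $\|\nabla h\|<1$.
\item A step $s\colon\R\to[0,1]$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[2,\infty)$, and $s'>0$ on $(0,2)$.
\item A convex function $w$ with bounded second derivative, such that $w=0$ on $(-\infty,2]$ and $w'\ge3$ on $[3,\infty)$.
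\end{itemize}
Let $A\ge1$ be a constant such that $A\,s(t)s'(t)\ge21$ on $[\frac12,\frac32]$. Put $\psi(z)=(s(z-j))_{j=0}^{N+40}$. At most two coordinates of $\psi$ vary at any $z$, so $\|\psi'\|$ and $\|\psi''\|$ are at most $C$.

Let $J$ be the least integer with $8^J\ge Z$, and let $a_i=4^i$. The variables are $p_0,\dots,p_J\in\R$ and $q_0,\dots,q_{J-1}\in\R^{N+41}$. The coordinates $q_{ij}$ are the keys of level $i$. With $z_i=p_i/a_i$ and $v_i=q_i/a_i-\psi(z_i)$, define
\begin{equation}\label{eq:G}
G(p,q)=h(Z-z_0)+\sum_{i=1}^{J}a_i^2\,h\Big(\frac{z_{i-1}}8-z_i\Big)+A\sum_{i=0}^{J-1}a_i^2\,h(v_i)+a_J^2\,w(z_J).
\end{equation}
For $0\le k<N$, let $V_{k+1}$ be spanned by all the coordinates $p_i$ and by the keys $q_{ij}$ with $j<k/8^i+1$.

\paragraph{Smoothness, hidden convexity and growth.} Each term of \eqref{eq:G} has Hessian bounded by a universal constant, because differentiating twice cancels the factor $a_i^2$. Each $p_i$ and each $q_i$ occurs in at most three terms. Hence $G$ is $C$-smooth.

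The shear $\Phi_0(p,q)=(p,(q_i-a_i\psi(p_i/a_i))_i)$ and its inverse are $C$-Lipschitz. In the new coordinates, the \emph{residuals}
\[
Z-p_0,\qquad\tfrac12p_{i-1}-p_i\quad(1\le i\le J),\qquad a_iv_i\quad(0\le i<J)
\]
form an invertible affine map, whose inverse is $2$-Lipschitz. Apart from the convex term in $w$, the function $G$ has one term $a_i^2h(\xi/a_i)$ or $Aa_i^2h(\xi/a_i)$ for each residual $\xi$. So $g=G\circ\Phi_0^{-1}$ is strictly convex.

All residuals vanish at the point $\xs$ with $z_i=Z/8^i$ and $v_i=0$. There $w(z_J)=0$, so $G(\xs)=0$. Also $G(0)=h(Z)<Z$. If $a\ge1$ and $a^2h(\xi/a)=t$, then $\|\xi\|^2=2t+t^2/a^2\le2t+t^2$. Summing over the residuals gives $\|x-\xs\|^2\le C(G(x)+G(x)^2)$, which is the stated growth bound.

\paragraph{The forces.} Fix $0\le k<N$ and $x\in V_{k+1}$. Call a key \emph{hidden} if it is not in $V_{k+1}$. Hidden keys equal zero at $x$. Put
\[
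\gamma=\|\Pi_{k+1}\nabla G(x)\|,\qquad\zeta_i=z_i-k/8^i .
\]
Define the spring forces by $\sigma_0=h'(Z-z_0)$, by $\sigma_i=a_ih'(\zeta_{i-1}/8-\zeta_i)$ for $1\le i\le J$, and by $\sigma_{J+1}=0$. They satisfy
\begin{equation}\label{eq:cap}
|\sigma_i|<a_i\qquad(0\le i\le J).
\end{equation}
Define also the nonnegative forces
\[
\ell_i=\frac{Aa_i}{\sqrt{1+\|v_i\|^2}}\sum_{j:\ q_{ij}\text{ hidden}}s(z_i-j)\,s'(z_i-j)\quad(i<J),\qquad\ell_J=a_Jw'(z_J).
\]
We have $\nabla_{q_i}G=Aa_iv_i/\sqrt{1+\|v_i\|^2}$. The term in $v_i$ contributes $-\ip{\nabla_{q_i}G}{\psi'(z_i)}$ to $\partial G/\partial p_i$. The hidden keys account for exactly $\ell_i$ in this inner product, and the other keys for at most $\gamma\sup\|\psi'\|$ in absolute value. The springs contribute $-\sigma_i+\frac12\sigma_{i+1}$. Since $|\partial G/\partial p_i|\le\gamma$, we obtain
\begin{equation}\label{eq:bal}
\big|\sigma_i-\tfrac12\sigma_{i+1}-\ell_i\big|\le C_1\gamma\qquad(0\le i\le J),\qquad C_1=1+\sqrt2\,\sup|s'| .
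\end{equation}

We record three facts.
\begin{enumerate}
\item[(F1)] If $\zeta_i\le1$, then $\ell_i=0$, and $\nabla G$ vanishes on the hidden keys of level $i$. Indeed, $z_i\le j$ for each hidden key $q_{ij}$. For $i=J$, we have $z_J\le2$.
\item[(F2)] If $i<J$, $\zeta_i\le32$ and $\gamma\le a_i/2$, then $\sqrt{1+\|v_i\|^2}\le7$. Indeed, the hidden part of $v_i$ has squared norm at most $32$. By the formula for $\nabla_{q_i}G$, the remaining part has squared norm at most $\frac14(1+\|v_i\|^2)$. So $1+\|v_i\|^2\le44$.
\item[(F3)] If $\zeta_i\ge3$, and either $i=J$ or the conditions of (F2) hold, then $\ell_i\ge3a_i$. For $i=J$ this follows from the choice of $w$. For $i<J$, some hidden key has $z_i-j\in[\frac12,\frac32]$, and we use (F2) and the choice of $A$.
\end{enumerate}

\paragraph{The forces cannot balance.} Let $c_0=\min\{1/(100C_1),\,s(1)/8\}$. Suppose that some level has $\zeta_i>1$, and let $i$ be the highest one. We claim that
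\begin{equation}\label{eq:claim}
\gamma\le c_0a_i\quad\Longrightarrow\quad i=0\ \text{ and }\ \zeta_0<3 .
\end{equation}
Put $e=C_1\gamma\le a_i/100$. By (F1), $\ell_m=0$ for $m>i$. Applying \eqref{eq:bal} downward from level $J$ gives $|\sigma_{i+1}|\le2e$, and then
\begin{equation}\label{eq:top}
\sigma_i\ge\ell_i-2e\ge-2e .
\end{equation}
If $i<J$, the bound on $\sigma_{i+1}$ forces $\zeta_i/8-\zeta_{i+1}\le1$, so $\zeta_i\le16$. Whether or not $i=J$, the inequality $\zeta_i\ge3$ would now give $\sigma_i\ge3a_i-2e>a_i$ by (F3) and \eqref{eq:top}. This contradicts \eqref{eq:cap}. Hence $1<\zeta_i<3$.

Suppose that $i\ge1$, and note that $e\le a_{i-1}/25$. By \eqref{eq:top}, $\zeta_{i-1}/8-\zeta_i\ge-\frac12$, so $\zeta_{i-1}\ge4$. There are two cases.
\begin{itemize}
\item If $\zeta_{i-1}\le32$, then (F3), \eqref{eq:bal} and \eqref{eq:top} give $\sigma_{i-1}\ge3a_{i-1}-2e>a_{i-1}$.
\item If $\zeta_{i-1}>32$, then $\zeta_{i-1}/8-\zeta_i>1$, so $\sigma_i\ge a_i/\sqrt2$. Now \eqref{eq:bal} gives $\sigma_{i-1}\ge\sqrt2\,a_{i-1}-e>a_{i-1}$.
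\end{itemize}
Both cases contradict \eqref{eq:cap}. This proves \eqref{eq:claim}.

\paragraph{The chain property.} Now let $x\in V_k$. If every $\zeta_i\le1$, then $\nabla G(x)\in V_{k+1}$ by (F1). Otherwise let $i$ be as above. We show that $\gamma>c_0a_i$.

If not, \eqref{eq:claim} gives $i=0$ and $k+1<z_0<k+3$. The key $q_{0k}$ belongs to $V_{k+1}$ and equals zero at $x$. By (F2), the corresponding partial derivative has size at least $s(1)/7>c_0$. This contradicts $\gamma\le c_0$.

By (F1), only levels up to $i$ contribute to the hidden part of the gradient. Therefore
\[
\|(I-\Pi_{k+1})\nabla G(x)\|\le A\Big(\sum_{m\le i}a_m^2\Big)^{1/2}\le2Aa_i\le\frac{2A}{c_0}\,\gamma .
\]
So $G$ is a $\delta_0$-chain with $\delta_0=2A/\sqrt{4A^2+c_0^2}<1$.

\paragraph{The value on $V_N$.} The function $G$ is coercive, so it has a minimizer on $V_N$. With $k=N-1$, this point has $\gamma=0$. Either every $\zeta_i\le1$ or \eqref{eq:claim} applies. In both cases $z_0<N+2$. Hence $G\ge h(Z-z_0)\ge Z-N-3=Z/2$ there.\qed

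\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

For complex $z$ with $|z|\ge1$, let $\Psi(z)=-z(1-1/z)^p$, using the principal branch. For $0\le t\le2\pi$,
\[
\Psi(e^{\mathrm it})=\big(2\sin(t/2)\big)^p\,e^{\mathrm i(t-\pi)(1-p/2)} .
\]
So the image $\Gamma$ of the unit circle contains $0$, and its other points satisfy $|\lambda|\le4$ and $|\arg\lambda|\le\theta$. Put $r=(N+1)^{-p}$, $\mu=r/22$ and $\Gamma_\mu=\{\lambda\in\Gamma:|\lambda|\ge\mu\}$. Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $N$ with $P(0)=1$.

\paragraph{A polynomial inequality.} We claim that $\max_{\Gamma_\mu}|P|\ge\frac12$ for every $P\in\mathcal P$. Let $m=\max_\Gamma|P|\ge1$. We may assume that this maximum is attained at a point of modulus less than $\mu$.

The function $z^{-N}P(\Psi(z))$ is holomorphic and bounded on $|z|>1$, and continuous up to the circle. By the maximum principle, $|P|\le em$ on the image under $\Psi$ of the circle $|z|=1+1/N$. This curve winds once around $0$ and stays at distance at least $r$ from it. Hence $|P|\le em$ on the disc of radius $r$. Cauchy's estimate gives $|P'|\le2em/r$ on the disc of radius $r/2$. At a point of $\Gamma$ of modulus $\mu$, we therefore have $|P|\ge m-4em\mu/r\ge m/2$. This proves the claim.

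The closed sets $\{P\in\mathcal P:|P(\lambda)|\le\frac13\}$, for $\lambda\in\Gamma_\mu$, thus have empty intersection. Any $N+1$ of them have compact intersection. So there is a finite set $\Lambda\subset\Gamma_\mu$ with $\max_\Lambda|P|>\frac13$ for all $P\in\mathcal P$. By the minimax theorem, some probability vector $(\nu_\lambda)_{\lambda\in\Lambda}$ satisfies $\sum_\lambda\nu_\lambda|P(\lambda)|^2\ge\frac19$ for all $P\in\mathcal P$.

\paragraph{The quadratic.} Regard $\mathbb C^\Lambda$ as a real Euclidean space, and define
\[
\xs_\lambda=\sqrt{\nu_\lambda/|\lambda|},\qquad G(x)=\tfrac12\sum_{\lambda\in\Lambda}|\lambda|\,|x_\lambda-\xs_\lambda|^2,\qquad(Tx)_\lambda=\lambda x_\lambda .
\]
The Hessian of $G$ lies between $\mu I$ and $4I$, and $G(0)=\frac12$. Let $V_k$ be the real span of $T\xs,\dots,T^k\xs$. Every $x\in V_N$ satisfies $\xs-x=P(T)\xs$ for some $P\in\mathcal P$, so $G(x)\ge\frac1{18}$.

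If $x\in V_k$, then $T(x-\xs)\in V_{k+1}$. Each coordinate of this vector is the corresponding coordinate of $\nabla G(x)$, rotated by an angle $\varphi$ with $|\varphi|\le\theta$. Since $|1-e^{\mathrm i\varphi}\cos\theta|\le\sin\theta$,
\[
\|\nabla G(x)-\cos\theta\;T(x-\xs)\|\le\sin\theta\,\|\nabla G(x)\| .
\]
Thus $G$ is a $(\sin\theta)$-chain.\qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:small} and Corollaries~\ref{cor:minimax} and~\ref{cor:qg}}\label{app:final}

\begin{lemma}\label{lem:resist}
Let $f$ be an $L$-smooth $0$-chain on $\R^d$. For every deterministic first-order method there is a linear isometric embedding $U\colon\R^d\to\R^{d+N+1}$ such that, on the function
\[
f_U(x)=f(U^{\top}x)+\tfrac L2\|x-UU^{\top}x\|^2,
\]
the iterates satisfy $f_U(x_n)\ge\inf_{V_N}f$ for all $n\le N$.
\end{lemma}
\begin{proof}
We construct $U$ while the method runs. When $x_n$ is chosen, $U$ has been fixed on $V_n$. We commit to mapping $V_n^\perp$ to a subspace orthogonal to $x_0,\dots,x_n$ and to $UV_n$, and we fix $U$ on $E_{n+1}$ accordingly. The $N+1$ extra dimensions make this possible. Then $U^{\top}x_n\in V_n$. For $n<N$ we have $\nabla f(U^{\top}x_n)\in V_{n+1}$, so the answer at $x_n$ depends only on the part of $U$ that is already fixed.
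\end{proof}

If $f=g\circ\Phi$, then $f_U=g_U\circ\Phi_U$. Here $g_U$ is formed from $g$ by the same formula, and $\Phi_U$ acts as $\Phi$ on the range of $U$ and as the identity on its complement. The passage to $f_U$ preserves smoothness, the distortion bound in \Ahc, and the Lipschitz constant of $\Phi-\mathrm{id}$. It also preserves \Aqg{} when $\alpha\le L$. Finally, the ratio $(f-f^\star)/(LR^2)$ is invariant under rescaling the variable and the function. It therefore suffices to treat one convenient pair $(L,R)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Divide the function of Lemma~\ref{lem:lock} by a constant to make it $1$-smooth. It has a unique critical point because $g$ is strictly convex. Apply Lemma~\ref{lem:hide} with $\delta'=(1+\delta_0)/2$. The resulting $0$-chain $f$ is $C$-smooth. It is a convex function composed with $\Phi_0\circ\Phi$, whose distortion is at most a universal constant $K_0$. It satisfies \Aqg{} with $\alpha=c/N$, and
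\[
f^\star=0,\qquad f(0)\le CN,\qquad\inf_{V_N}f\ge cN,\qquad\inf_{V_N}f>\tfrac12f(0).
\]
So we may take $R=CN$, for $f$ and for $f_U$. Lemma~\ref{lem:resist} gives a gap of at least $cN$, which is at least a constant multiple of $LR^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We may assume that $p\le2$. Then $p>1$ and $\sin(\pi(1-p/2))<\delta$. Apply Lemma~\ref{lem:hide} to $G/4$, where $G$ is given by Lemma~\ref{lem:quad}, and then apply Lemma~\ref{lem:resist}. The smoothness constant depends only on $\delta$ and $p$. We may take $R^2=C(N+1)^p/(1-\delta)^2$, and the gap remains at least $1/72$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The first claim follows from \eqref{eq:gd} and Theorem~\ref{thm:lower}. For the second, Theorem~\ref{thm:upper} gives the upper bound. The lower bound $cN^{-2}$ holds already for $\Phi=\mathrm{id}$, by Lemma~\ref{lem:quad} with $p=2$ and Lemma~\ref{lem:resist}.
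\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qg}]
The upper bounds follow from \eqref{eq:gd} and Theorem~\ref{thm:upper} with $\varepsilon=\Delta/2$, since then $LR^2/\varepsilon=4L/\alpha$. The function in the proof of Theorem~\ref{thm:lower} has $L/\alpha\le CN$, and its gap is not halved within $N$ queries.
\end{proof}

\end{document}
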